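# Why Multi-Token Prediction Learns Reverse Reasoning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2026) explain the success of multi-token prediction (MTP) on star graphs by a cascaded convergence theorem. Under gradient flow, the first layer of a two-layer Transformer learns to look one position back, and the second learns to locate the goal in the edge list. We give a short, elementary proof. Both phases follow from one differential identity for the reciprocals of the unnormalized attention weights. Two clauses of the printed theorem, both about individual weight entries, contradict a conservation law. We refute and correct them, and we prove every other assertion. The proof uses the exact loss of the model and allows any initialization in the first phase. A separate argument extends the second phase from a saturated first layer to one of sufficiently large finite scale.

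## 1 Introduction

Language models are usually trained to predict one token ahead, and this objective can fail on very small planning problems. A standard example is path finding in a star graph (Bachmann & Nagarajan, 2024). Multi-token prediction (Gloeckle et al., 2024) adds output heads for later tokens, and Huang et al. (2026) found that one additional head can remove the failure.

Their main theoretical result, Theorem 2, explains this finding in a two-layer model. In Phase I, the additional head trains Layer 1 to attend to the previous position. In Phase II, Layer 1 is frozen, and the next-token head trains Layer 2 to find the edge that enters the goal. The trained model thus reasons backward from the goal.

In this work, we give a simpler proof of that result. The original argument, which is the only one we know, builds on four lemmas about matrix gradients and softmax Jacobians. It then uses a rational-function inequality in Phase I and separate logit-gap computations for each kind of distractor in Phase II. We use a symmetry reduction and one scalar lemma, each proved in a paragraph. Phase I then takes a few lines, and Phase II takes three short steps. No result of Huang et al. is assumed.

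Two corrections are needed.

- **The statement.** The printed theorem says that the off-diagonal content weights of Layer 2 have finite limits, and that all but one of its positional weights stay at zero. Both clauses are false, because every row of these matrices sums to zero throughout training (Corollary 1). Theorem 1 corrects these two clauses and keeps all the others.
- **The loss.** The original Phase II argument assumes that only one position supplies the correct token. The intermediate node lies on two edges, however, so two or three positions supply it. We work with the exact loss and show that attention still selects the intended position.

**Technical novelty.** We track $e^{-p_j}$ in place of each positional logit $p_j$. These *reciprocal weights* grow no faster than a common clock, and conservation of $\sum_jp_j$ forces the clock to diverge. Any quantity that grows at a fixed fraction of the clock's speed therefore diverges, and no positive quantity can keep decreasing at such a speed. These two observations give the predecessor pointer, the vanishing of the loss and the positional mask.

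## 2 Related Work

**Planning with MTP.** Zhong et al. (2025) study how MTP helps on synthetic planning tasks. The model, the circuit, the two-phase schedule and the observation that the shallow head trains Layer 1 alone are all due to Huang et al. (2026). They build on the disentangled Transformer (Friedman et al., 2023), whose staged training was analyzed on other tasks by Nichani et al. (2024) and Chen et al. (2024).

**Dynamics of softmax attention.** The closest technique is that of Varre et al. (2026). For a single softmax with trainable values, they use a potential containing $e^{-p_i}-e^{-p_j}$ and derive one-hot convergence from a divergent time integral. *In contrast*, our values are fixed, the set of acceptable positions is random, and the positional logits are coupled to a content weight. Losses of this kind also occur in partial-label learning, where Zombori et al. (2023) prove a winner-take-all effect. Li et al. (2024) prove convergence of log-loss attention by convexity. In their model all copies of the target share one logit, which is not the case here.

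**Standard tools.** Conservation laws that come from shift invariance are discussed by Kunin et al. (2021). Reduction by label symmetry is used, for example, by Musat et al. (2026) and Ma & Sojoudi (2026). Appendix C bounds a gradient from below along a separating direction, as in Soudry et al. (2018).

## 3 Preliminaries

**Notation.** We write $e_j$ for a standard basis vector, $\mathbf 1$ for the all-ones vector and $\mathbb I[\cdot]$ for an indicator. The matrix $L$ has ones on its first subdiagonal and zeros elsewhere. For a vector $s$ and an index set $G$, put $s(G)=\sum_{j\in G}s_j$. The map $\sigma$ is the causal softmax, which normalizes row $i$ over the columns $j\le i$.

**Gradient flow.** Training follows $\dot\theta=-\nabla\mathcal L(\theta)$ for a population loss $\mathcal L$. Our losses are smooth with bounded gradients. Hence the flow is unique, exists for all $t\ge0$, and does not increase $\mathcal L$. We also use Barbalat's lemma: a nonnegative, integrable, Lipschitz function on $[0,\infty)$ tends to zero.

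## 4 Mechanism of Convergence: Reciprocal Weights

We describe the model, determine which weights training can reach, and state the convergence theorem. The proofs are in Appendices A–C.

### 4.1 Problem Setup and Model

**Input encoding.** The vocabulary size and the sequence length are $N=T=10$. Five distinct labels $u_{\rm star},v,u_{\rm end},v',u'$ are drawn uniformly. The four edges

$$(u_{\rm star},v),\quad (v,u_{\rm end}),\quad (u_{\rm star},v'),\quad (v',u')$$

are placed in four slots in uniformly random order, with slot $i$ occupying positions $2i-1$ and $2i$. Position 9 holds $u_{\rm end}$ and position 10 holds $u_{\rm star}$. The rows of $Z\in\mathbb R^{T\times N}$ are the one-hot encodings of these tokens.

Let $\alpha$ be the slot of $(u_{\rm star},v)$ and $\beta$ the slot of $(v,u_{\rm end})$. The pair $(\alpha,\beta)$ is uniform over the 12 pairs with $\alpha\ne\beta$. The node $v$ occupies positions $2\alpha$ and $2\beta-1$. The goal $u_{\rm end}$ occupies the positions in

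$$M=\{2\beta,\,9\},$$

so its position in the edge list is $t^{\rm ctx}_{\rm end}=2\beta$.

**The disentangled Transformer.** Layer $\ell$ has a block-diagonal query-key matrix, with content block $W_0^{(\ell)}$ and positional block $W_1^{(\ell)}$. Layer 1 acts on the input $[Z,I]$. Layer 2 takes its keys from the input, and its queries and values from the output $S^{[1]}[Z,I]$ of Layer 1. Multiplying out the blocks gives the attention matrices

$$S^{[1]}=\sigma(A^{[1]}),\qquad S^{[2]}=\sigma(S^{[1]}A^{[2]}),\qquad A^{[\ell]}=ZW_0^{(\ell)}Z^\top+W_1^{(\ell)}.$$

**Training objective.** Each head reads the content block of one layer's output at position $T$. The shallow head predicts $u_{\rm end}$ and the deep head predicts $v$:

$$\mathcal L_2=-\mathbb E\log\big(S^{[1]}_{T,:}Ze_{u_{\rm end}}\big),\qquad 
\mathcal L_{1a}=-\mathbb E\log\big(S^{[2]}_{T,:}S^{[1]}Ze_v\big).$$

Both phases keep $W_0^{(1)}=0$.

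- *Phase I* sets $(W_1^{(1)})_{ij}=w(i-j)$ and runs gradient flow on $\mathcal L_2$ over $w$.
- *Phase II* freezes $W_1^{(1)}=\gamma L$ and runs gradient flow on $\mathcal L_{1a}$ over $(W_0^{(2)},W_1^{(2)})$, starting from zero.

Huang et al. analyze Phase II in the saturated limit, which we denote by $\gamma=\infty$. There $S^{[1]}_{i,:}=e_{i-1}^\top$ for $i\ge2$, and the causal mask forces $S^{[1]}_{1,:}=e_1^\top$.

### 4.2 The Weights That Training Can Reach

Symmetry alone determines the form of Layer 2.

**Proposition 1 (Form of the Weights).** *Let $\gamma\in[0,\infty]$ and $\rho^\top=S^{[1]}_{T,:}$. Throughout Phase II there are $a\in\mathbb R$ and $p\in\mathbb R^{10}$ such that*

$$W_0^{(2)}=a\Big(I-\tfrac1{10}\mathbf 1\mathbf 1^\top\Big),\qquad W_1^{(2)}=\frac{\rho\,p^\top}{\|\rho\|^2},\qquad \sum_jp_j=0 .$$

In particular, every row of both matrices sums to zero. One entry of such a row cannot diverge while the others stay bounded, which gives the following.

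**Corollary 1 (Two Clauses That Cannot Hold).** *For every $\gamma$, both of these assertions from Theorem 2 of Huang et al. (2026) are false:*

1. *the diagonal of $W_0^{(2)}$ tends to $+\infty$ while its other entries have finite limits;*
2. *$(W_1^{(2)})_{T-1,T-1}\to-\infty$ while all other entries of $W_1^{(2)}$ stay at zero.*

The first assertion does survive as a description of the function computed. Adding a constant to all entries of $W_0^{(2)}$ does not change the model, and a suitable constant makes the diagonal $a-1$ and every other entry $-1$. The second assertion becomes true at $\gamma=\infty$ once "all other entries" is replaced by "all other rows".

### 4.3 Why Gradient Flow Finds the Circuit

**Theorem 1 (Cascaded Convergence).** *In Phase I, from any initial $w$, we have $S^{[1]}_{i,:}\to e_{i-1}^\top$ for every $i\ge2$.*

*In Phase II, for $\gamma=\infty$ and for every sufficiently large finite $\gamma$:*

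1. ***Content matching.*** *$W_0^{(2)}=\gamma'I+B$, where $\gamma'\to+\infty$ and $B$ has zero diagonal and off-diagonal entries $-\gamma'/9$. For $\gamma=\infty$, these entries are negative at every $t>0$.*
2. ***Positional mask.*** *$(W_1^{(2)})_{T-1,T-1}\to-\infty$. Every other row of $W_1^{(2)}$ equals $e^{-\gamma}$ times row $T-1$, and so stays at zero for $\gamma=\infty$.*
3. ***Reverse reasoning.*** *$S^{[2]}_{T,:}\to e_{t^{\rm ctx}_{\rm end}}^\top$ on every input.*

In both phases, with $\gamma=\infty$ in the second, the loss has the form $\mathbb E\log(D/Y)$. Here $D$ is the total unnormalized attention weight, and $Y$ is the weight on a random set $G$ of acceptable positions. The gradient in a logit $p_j$ carries a factor $e^{p_j}$, and passing to $e^{-p_j}$ removes it. Positions can then be compared by how often they belong to $G$. The intended position always belongs to $G$, while the other acceptable positions move when the edges are shuffled. The one exception is position 1 in Phase II, which is handled by a direct comparison with position 2.

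## 5 Conclusion

The convergence of two-phase MTP training to the reverse reasoning circuit follows from a conservation law and a change of variables. The same conservation law shows which parts of the original description of the weights must be amended. The conclusions about attention hold as Huang et al. stated them.

**Limitations and future work.** As in the original theorem, the phases run one after the other, and joint training is not covered. We do not revisit the companion result on next-token prediction. Some lower bound on $\gamma$ is necessary (Appendix C), but we do not determine the best one.

## A Technical Preliminaries

### A.1 Form of the Weights

*Proof of Proposition 1.* The loss depends on $W_1^{(2)}$ only through $p^\top=\rho^\top W_1^{(2)}$. Its gradient in this matrix is therefore $\rho(\nabla_p\mathcal L_{1a})^\top$, which gives the stated form. Adding a constant to a row of either matrix shifts all the logits of $S^{[2]}_{T,:}$ equally. Both gradients thus have zero row sums, and so do both matrices.

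Since the labels are uniform, the loss is invariant under $W_0^{(2)}\mapsto\Pi W_0^{(2)}\Pi^\top$ for every permutation matrix $\Pi$. These isometries fix the initial point, so by uniqueness they fix the trajectory. Hence $W_0^{(2)}$ has one diagonal value and one off-diagonal value, and its zero row sums give the formula. ∎

### A.2 Reciprocal Weights

On a finite probability space, let $G$ be a random nonempty subset of a finite index set. Let $c_j(t)$ be random coefficients with $0<c_j(t)\le\lambda(t)$, where $\lambda$ is deterministic and all these functions are continuous. For logits $p$, put

$$x_j=e^{p_j},\qquad r_j=e^{-p_j},\qquad D=\sum_jc_jx_j,\qquad Y=\sum_{j\in G}c_jx_j .$$

The attention vector is $s_j=c_jx_j/D$. Conditioning it on $G$ gives $q_j=\mathbb I[j\in G]\,c_jx_j/Y$, so $q_j\ge s_j$ for $j\in G$.

**Lemma 1 (Reciprocal Weights).** *Suppose that $\dot p=-\nabla_p\,\mathbb E\log(D/Y)$ for $t\ge0$. Then $\dot p=\mathbb E[q-s]$ and*

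$$\dot r_j=\mathbb E\Big[c_j\Big(\frac1D-\frac{\mathbb I[j\in G]}Y\Big)\Big].\tag{1}$$

*Moreover, the clock $\tau(t)=\int_0^t\lambda\,\mathbb E[1/D]$ tends to infinity.*

*Proof.* Differentiating $\log D-\log Y$ gives $\dot p=\mathbb E[q-s]$, and (1) is $\dot r_j=-\dot p_j/x_j$. Since $q$ and $s$ both sum to one, $\sum_jp_j$ is constant. By (1), $r_j\le r_j(0)+\tau$. If $\tau$ were bounded, every $p_j$ would be bounded below, and hence also above. Then $\dot\tau\ge1/\sum_jx_j$ would be bounded away from zero, a contradiction. ∎

## B Complete Proof of the Theorem

This appendix proves Theorem 1 in the setting analyzed by Huang et al., where $\gamma=\infty$ in Phase II. Appendix C adds finite $\gamma$.

### B.1 Phase I

Index the last row of $S^{[1]}$ by the offsets $k=0,\dots,9$. The goal sits at the offsets in $G=\{1,\,10-2\beta\}$, so Lemma 1 applies with $p_k=w(k)$ and $c_k=\lambda=1$. Offset 1 always lies in $G$, and any other offset does so with probability at most $1/4$. Since $Y\le D$ and $D$ is deterministic, (1) gives

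$$\dot r_1\le0,\qquad \dot r_k-\dot r_1=\mathbb E\Big[\frac{\mathbb I[k\notin G]}Y\Big]\ge\frac34\,\dot\tau\qquad(k\ne1).$$

Thus $r_1$ is bounded above and $r_k\to\infty$, so $w(1)-w(k)=\log(r_k/r_1)\to\infty$. Every row $i\ge2$ sees offset 1, and therefore converges to $e_{i-1}^\top$. ∎

### B.2 Phase II

Here $\rho=e_9$, so $p^\top$ is row 9 of $W_1^{(2)}$. By Proposition 1, the logits of $s=S^{[2]}_{T,:}$ are $a\,\mathbb I[j\in M]+p_j$, up to a common constant. Layer 1 delivers $v$ to the successors of its two occurrences, and also to position 1 if $v$ is the first token. Hence $\mathcal L_{1a}=-\mathbb E\log s(G)$, where

$$G=\{2\beta,\,2\alpha+1\}\ \text{ if }\beta\ne1,\qquad G=\{1,\,2,\,2\alpha+1\}\ \text{ if }\beta=1 .$$

Put $\lambda=e^a$, and use the notation of A.2 with $c_j=\lambda$ on $M$ and $c_j=1$ elsewhere. Both $s$ and $D$ depend on $\beta$ but not on $\alpha$.

The derivative of $-\log s(G)$ in the $j$th logit is $s_j-q_j$. The only diagonal entry of $W_0^{(2)}$ that affects a given input is the one indexed by $u_{\rm end}$, and it enters exactly the logits in $M$. Since $\operatorname{tr}W_0^{(2)}=9a$, the flow is

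$$9\dot a=\mathbb E[q(M)-s(M)],\qquad \dot p=\mathbb E[q-s].\tag{2}$$

As $\gamma'=9a/10$, it remains to prove that $a>0$ for $t>0$, that $a\to\infty$, that $p_9\to-\infty$, and that $s_{2\beta}\to1$.

**Step 1: The content weight is positive and diverges.** Let $X=\sum_jx_j$. Since $\sum_jp_j=0$, the AM–GM inequality gives $X\ge10$. By (2), $9\dot a-\dot p_9=\mathbb E[q_{2\beta}-s_{2\beta}]\ge0$, so $x_9\le\lambda^9$.

Whenever $\lambda\ge1$, we have $X\le D\le\lambda X$, and the 12 pairs $(\alpha,\beta)$ satisfy the following bounds.

- For the nine pairs with $\alpha\ne4$, we have $q(M)-s(M)\ge-s_9\ge-\lambda x_9/X$.
- For $(4,1)$, we have $M\subset G$, so $q(M)-s(M)\ge0$.
- For $(4,2)$ and $(4,3)$, we have $M=G$, so $q(M)-s(M)=1-s(M)\ge(X-x_9-x_{2\beta})/(\lambda X)$.

Add these bounds, multiply by $\lambda$, and use $x_4+x_6+x_9<X$. This gives

$$108\,\dot\lambda>1-\frac{(1+9\lambda^2)\,x_9}{X}\ge1-\frac{10\lambda^{11}}{X}.\tag{3}$$

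In particular, $\dot\lambda>0$ whenever $\lambda=1$. Since $\lambda(0)=1$, we have $\lambda>1$ for all $t>0$, and Lemma 1 applies.

Next, $V=\lambda X$ tends to infinity. Position 10 lies in neither $G$ nor $M$, so (1) gives $\dot r_{10}\ge1/V$, while $r_{10}=x_1\cdots x_9\le V^9$. If $\int_0^\infty1/V=\infty$, these two bounds give $V\to\infty$. Otherwise Barbalat's lemma gives $1/V\to0$, because (2) implies $|\frac{d}{dt}(1/V)|\le2$.

The right side of (3) equals $1-10\lambda^{12}/V$. For any $K$, there is therefore a time after which $108\dot\lambda>1/2$ whenever $\lambda\le K$. Hence $\lambda\to\infty$.

**Step 2: The loss tends to zero.** Suppose not. The loss is nonincreasing, so there is a $\delta>0$ such that, at every time, some pair has $D-Y\ge\delta D$. Put $R=X+(\lambda-1)x_9$. Every pair satisfies $D-Y\le R\le D$, because $2\beta\in G$ and $\lambda\ge1$. For a pair with $D-Y\ge\delta D$, it follows that

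$$\frac1Y-\frac1D\ge\frac\delta D\ge\frac{\delta^2}R\ge\delta^2\,\mathbb E\Big[\frac1D\Big].$$

Among the positions $2,4,6,8$, position $2\beta$ lies in both $G$ and $M$, and the other three lie in neither. Summing (1) over them gives

$$\frac d{dt}(r_2+r_4+r_6+r_8)=3\,\mathbb E\Big[\frac1D\Big]-\lambda\,\mathbb E\Big[\frac1Y-\frac1D\Big]\le\Big(\frac3\lambda-\frac{\delta^2}{12}\Big)\dot\tau .$$

Since $\lambda\to\infty$ and $\tau\to\infty$, this positive sum would become negative. Hence the loss tends to zero, and $s(G)=Y/D\to1$ for every pair.

**Step 3: The limit is the circuit.** Fix $\beta$ and intersect the sets $G$ over the three values of $\alpha$. Since $s$ does not depend on $\alpha$, Step 2 gives $s_{2\beta}\to1$ if $\beta\neq1$, and $s_1+s_2\to1$ if $\beta=1$. By (1),

$$\dot r_1-\dot r_2=(\lambda-1)\,\mathbb E\Big[\mathbb I[\beta=1]\Big(\frac1Y-\frac1D\Big)\Big]\ge0 ,$$

so $p_1\le p_2$ at all times. For $\beta=1$ this gives $s_1\le s_2/\lambda\to0$. Thus $s_{2\beta}\to1$ in every case.

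Finally, $9\in G$ exactly when $\alpha=4$, which has probability at most $1/3$ given $\beta$. Once $Y\ge D/2$ for all pairs, (1) yields

$$\dot r_9\ge\lambda\,\mathbb E\Big[\frac{1-2\,\mathbb I[\alpha=4]}D\Big]\ge\frac{\dot\tau}3 .$$

Therefore $p_9\to-\infty$. ∎

## C Extension to Finite $\gamma$

This appendix treats a case that the original proof does not. We follow the saturated flow for a fixed time, and then trap the trajectory near the circuit. Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

**The flow.** Put $\varepsilon=1/(e^\gamma+9)$ and $\kappa=1-10\varepsilon$. Then $\rho=\kappa e_9+\varepsilon\mathbf 1$ and $\rho_i/\rho_9=e^{-\gamma}$ for $i\ne9$, so Proposition 1 gives the matrix forms in Theorem 1.

Let $n_j$ count the occurrences in the input of the token at position $j$. Up to a common constant, the logits of $s$ are $ah_j+p_j$, where $h_j=\kappa\,\mathbb I[j\in M]+\varepsilon n_j$. Keep the set $G$ of B.2, and put

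$$m_j=(S^{[1]}Z)_{j,v}=\mathbb I[j\in G]+O(\varepsilon),\qquad q_j=\frac{s_jm_j}{\langle s,m\rangle}.$$

The loss is $-\mathbb E\log\langle s,m\rangle$, and the computation that gave (2) now gives

$$9\dot a=\mathbb E\langle q-s,h\rangle,\qquad \dot p=\|\rho\|^2\,\mathbb E[q-s].\tag{4}$$

The expectations are averages over the 24 edge orders. This vector field is smooth in $(\varepsilon,a,p)$ and reduces to (2) at $\varepsilon=0$.

**Estimates near the circuit.** For $j\ne2\beta$, let $o_j=s_j/s_{2\beta}$. Define

$$F_b=\mathbb E\Big[\mathbb I[\beta=b]\sum_{j\ne2\beta}o_j\Big],\qquad H_b=\mathbb E\Big[\mathbb I[\beta=b]\sum_{j\notin G}o_j\Big],$$

and put $F=\sum_bF_b$, $H=\sum_bH_b$, $\eta=\varepsilon+F$ and $\mathcal L_*=-\mathbb E\log m_{2\beta}$. For small $\eta$, expanding in the $o_j$ gives

$$s_j-q_j=o_j\big(\mathbb I[j\notin G]+O(\eta)\big)\quad(j\ne2\beta),\qquad \mathcal L_{1a}-\mathcal L_*=H+O(\eta F).\tag{5}$$

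Two kinds of terms occur in $F$ but not in $H$.

- *The term $o_{2\alpha+1}$.* Swap the edge in slot $\alpha$ with one in a slot outside $\{\alpha,\alpha+1,\beta\}$. This preserves $\beta$ and the value of the term, and removes its position from $G$. The term is therefore at most $CH_\beta$.
- *The term $o_1=e^{p_1-p_2-\kappa a}$ for $\beta=1$.* The pair $(1,2)$ has $o_2=\omega:=e^{p_2-p_4-\kappa a}\le CH_2$. The pair $(2,1)$ has $o_4=\omega':=e^{p_4-p_2-\kappa a}\le CH_1$. Since $\omega\omega'=e^{-2\kappa a}$, we get $o_1\le C(H_1+\omega)$ whenever $p_1-p_2\le1$.

Fix a sufficiently small absolute constant $\eta_0$, and let $\varepsilon\le\eta_0$. On the region $\Omega=\{F\le\eta_0,\ p_1-p_2\le1\}$, these bounds and (5) give

$$F_1\le C(H_1+\omega),\qquad F\le CH,\qquad c_0F\le\mathcal L_{1a}-\mathcal L_*\le2F,\qquad e^{-\kappa a}\le CF,\tag{6}$$

with an absolute constant $c_0\in(0,1)$. In particular, $a>0$ on $\Omega$.

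**The flow enters $\Omega$ and stays there.** By B.2, the saturated flow has $F\to0$ and $p_1\le p_2$. Choose a time $t_0$ at which it has $2F<c_0\eta_0$. Solutions depend continuously on parameters. For all small $\varepsilon$, the solution of (4) therefore has $2F<c_0\eta_0$ and $p_1-p_2<1$ at time $t_0$.

While this solution remains in $\Omega$, (6) and the monotonicity of the loss give $c_0F(t)\le2F(t_0)<c_0\eta_0$. It can thus leave only through the face $p_1-p_2=1$. On that face, consider

$$(\dot p_2-\dot p_1)/\|\rho\|^2=\mathbb E[(q_2-s_2)+(s_1-q_1)].$$

If $\beta\ne1$, then $q_1=0$. Also $n_1\ge n_2$ and $a>0$, so $s_1\ge2s_2$. The integrand is then at least $s_2$, and these orders together contribute at least $c\omega$. The orders with $\beta=1$ contribute $H_1+O(\eta F_1)$, by (5) and the identity $q_2-s_2=\sum_{j\ne2}(s_j-q_j)$. By (6), the total is at least $(c-C\eta)(H_1+\omega)>0$. Hence the flow stays in $\Omega$ for all $t\ge t_0$.

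**Convergence.** Moving $(a,p)$ in the direction $(1,-\kappa e_9)$ changes every $\log o_j$ at rate $-1+O(\varepsilon)$. By (5) and (6), the loss changes at rate $-H+O(\eta F)\le-cF$. This direction has bounded norm in the original weights, so

$$\dot{\mathcal L}_{1a}=-\|\nabla\mathcal L_{1a}\|^2\le-c\,(\mathcal L_{1a}-\mathcal L_*)^2 .$$

With (6), this gives $F\to0$. Hence $s_{2\beta}\to1$ and $a\to\infty$.

For the mask, put $D=\sum_je^{ah_j+p_j}$ and $\dot\tau=\|\rho\|^2\,\mathbb E[e^{ah_9}/D]$. By (4),

$$\dot r_j=\|\rho\|^2\,\mathbb E\Big[\frac{e^{ah_j}}D\Big(1-\frac{m_j}{\langle s,m\rangle}\Big)\Big].$$

For $t\ge t_0$ we have $a>0$ and $h_9=h_{2\beta}=\max_jh_j$. Thus $\dot r_j\le\dot\tau$ and $\dot\tau\ge\|\rho\|^2/\sum_jx_j$, and the proof of Lemma 1 gives $\tau\to\infty$. Moreover,

$$\frac{e^{ah_9}}D=r_{2\beta}s_{2\beta}=r_{2\beta}\big(1+O(\eta)\big),\qquad 1-\frac{m_9}{\langle s,m\rangle}=\mathbb I[\alpha\ne4]+O(\eta).$$

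Given $\beta$, the event $\alpha\ne4$ has probability at least $2/3$, so $\dot r_9\ge\dot\tau/2$. Therefore $p_9\to-\infty$, which completes the proof of Theorem 1. ∎

**Remark.** The condition on $\gamma$ cannot be dropped. At $\gamma=0$ we have $\kappa=0$, so $\omega\omega'=1$ at all times, and $s_{2\beta}$ cannot tend to 1 for both of the pairs $(1,2)$ and $(2,1)$.
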